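# A Complete Graphical Test for Directed Data-Processing Inequalities in Strongly Connected Feedback Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

Derpich, Silva and Østergaard proved a conservation law and a data-processing inequality for directed information in a single feedback loop. We determine how far these results extend when arbitrary causal blocks, driven by independent exogenous signals, are wired along a finite directed graph. For every graph, we find the largest set of exogenous signals whose information about an output is always bounded by a given directed information. The conservation law itself holds only when the relevant part of the graph is a loop of two blocks. We then give a polynomial-time test for the inequality $I(E\to U)\le I(X\to Y\parallel C)$ between sets of signals. If the test is passed, the inequality holds for all blocks and all distributions. If it is failed and every node of $Y\cup C$ has a path to $U$, as in any strongly connected network, then a binary linear system makes the right side zero and the left side at least one bit. Under this path condition the best constant in the inequality is $0$, $1$ or $\infty$. Without it, every rational number greater than one is the best constant of some network.

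## I. Introduction

Massey's directed information [2],

$$I(x^k\to y^k)=\sum_{i=1}^k I(y(i);x^i\mid y^{i-1}),$$

replaces mutual information when the input $x$ can react to the output $y$. It is used to characterize feedback capacity, to bound data rates in control, and to infer causal influence [3]. Such arguments often compare it with another information quantity using nothing but the block diagram.

Derpich, Silva and Østergaard [1] studied such comparisons for the loop $u\to e\to x\to y\to u$. The causal blocks producing $e,x,y,u$ are driven by exogenous signals $r,p,s,q$, respectively. If $s$ is independent of $(p,q,r)$, their Theorem 1 gives the conservation law

$$I(x^k\to y^k)=I(p^k,q^k,r^k;y^k), \tag{1}$$

which refines Massey's bound $I(r^k;y^k)\le I(x^k\to y^k)$. If $(r,p)$, $q$ and $s$ are independent, their Corollary 1 gives

$$I(e^k\to u^k)\le I(x^k\to y^k). \tag{2}$$

Their Theorem 6 is a variant in which the right side is causally conditioned on side information. Later relations of this type concern a single loop [4]–[6] or a three-node chain [7]. For general graphs, separation criteria certify that a directed dependence vanishes [8], [9], but they do not compare two nonzero ones. We know of no earlier criterion for (2) on general graphs.

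Inspecting directed paths is not enough. Add a second channel to the loop, and two noise sources $b_1,b_2$, each shared between the output of one channel and the input of the other:

$$u\to e\to x_1\to y_1\to u,\qquad x_2\to y_2\to u,\qquad y_1\leftarrow b_1\to x_2,\qquad y_2\leftarrow b_2\to x_1. \tag{3}$$

Every path from $e$ to $u$ crosses $X=\{x_1,x_2\}$ and then $Y=\{y_1,y_2\}$. Let $e,b_1,b_2$ emit independent fair bits $m,\kappa_1,\kappa_2$, and let the other nodes emit, in this order,

$$x_1=m\oplus\kappa_2,\quad y_1=x_1\oplus\kappa_1,\quad x_2=\kappa_1,\quad y_2=x_2\oplus\kappa_2,\quad u=y_1\oplus y_2=m.$$

Each emission of $Y$ is independent of all earlier emissions of $X\cup Y$. Hence $I(X\to Y)=0$, while $I(e\to u)$ is one bit. Yet, as we shall see, deleting either $b_1\to x_2$ or $b_2\to x_1$ makes $I(e\to u)\le I(X\to Y)$ true for all systems, although no identity like (1) is then available.

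This paper decides such questions for networks of arbitrary causal blocks with independent exogenous signals.

- Theorem 1 gives the exact range of Massey's bound on every graph, and Corollary 1 gives that of (1).
- Theorem 2 gives a test that is sufficient for $I(E\to U)\le I(X\to Y\parallel C)$ on every graph. When every node of $Y\cup C$ has a path to $U$, the test is also necessary, even if the right side may be multiplied by any constant.
- Theorem 3 shows that this dichotomy is false without the path condition. A network can amplify directed information by exactly any prescribed rational factor greater than one.

Several ingredients have precedents. Lemma 1 is a form of the dependence-balance argument of Hekstra and Willems [10]. Adding keys along an untapped undirected path is a known device in secure message transmission [11], [12]. Here it must be applied recursively, because the tapped signals must not predict the observed ones at any time. The pairing of a recursive graph test with parity counterexamples resembles the theory of causal identification [13]. Theorem 3 adapts the acyclic-set bound [14] and a cyclic instance [15] from index coding.

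Section II describes the model. The results are stated in Section III and proved in Section IV, with the help of three lemmas in the Appendix. Sections V and VI discuss applications and conclude.

## II. Preliminaries

### A. System Description

A *network* is a finite directed graph $G$ with node set $V$. Cycles are allowed, and paths may have length zero. For $A\subseteq V$, let $\partial A$ be the set of nodes outside $A$ that have an edge into $A$.

A *system on $G$* consists of a finite horizon $k$, mutually independent exogenous signals $w_v$, $v\in V$, and measurable maps

$$z_v(i)=f_{v,i}\big(w_v,\;z_{\partial\{v\}}^{\,i-1}\big),\qquad i=1,\dots,k. \tag{4}$$

We say that $v$ *emits* $z_v(i)$. A subscript $A$ collects the nodes of $A$, and $z_A$ denotes their whole history. Alphabets are arbitrary standard Borel spaces. The phrase "for all systems" ranges over all horizons, alphabets, distributions and maps.

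Dependence between disturbances is modeled by a common parent node. Other delays, including zero, fit (4) if there is no algebraic loop: split each sample into steps and let idle nodes emit a constant.

### B. Directed Information Between Sets of Nodes

For pairwise disjoint $X,Y,C\subseteq V$, put $P=Y\cup C$ and

$$I(X\to Y\parallel C)=\sum_{i=1}^k I\big(z_Y(i);z_X^{i-1}\mid z_P^{i-1}\big).$$

We omit $C$ when it is empty. If samples are split so that $X$ and $C$ precede $Y$, this is the quantity of Massey and Kramer [2], [16]. Two further sets $E,U$ are disjoint from each other, but may overlap $X,Y,C$ in any way.

Conditional mutual information takes values in $[0,\infty]$, obeys the chain rule, and satisfies

$$I(a;b\mid c)=\sup_{\hat a}\,\big[H(\hat a\mid c)-H(\hat a\mid b,c)\big], \tag{5}$$

where $\hat a$ ranges over the finite-valued functions of $a$ [17]. No infinite quantities are subtracted below.

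### C. Return Edges

An edge of $G$ is *hidden* if its tail is outside $X\cup P$. A *hidden path* consists of hidden edges, each traversed in either direction.

**Definition 1 (Closure).** Start with the edges of $G$ whose tails are outside $P$, and apply the following rule until it adds nothing.

> If $v_0\in P$, if $v_0,\dots,v_n$ is a hidden path, and if every $v_i$ has a directed path to $v_0$ in the current graph, add the *return edge* $v_0\Rightarrow v_n$.

Call the result $G^*$. A node is *exposed* if it is the head of a return edge. Let $\operatorname{an}(A)$ be the set of nodes with a directed path to $A$ in $G^*$, and call $A$ *ancestral* if $\operatorname{an}(A)=A$.

The rule is monotone, so $G^*$ does not depend on the order of application. There are at most $|V|^2$ return edges, so $G^*$ is computable in polynomial time. We use three immediate facts:

- every node of $P$ is exposed (take $n=0$);
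- the nodes $v_0,\dots,v_n$ in the rule lie in one strong component of $G^*$;
- $\partial A\subseteq P$ whenever $A$ is ancestral.

## III. Information Inequalities and Their Limits

### A. Mutual and Directed Information

Let $R$ be the set of nodes that are neither exposed nor in $\operatorname{an}(C)$. A *binary linear system* is one driven by independent fair bits through $\mathbb F_2$-linear, possibly time-varying, maps.

**Theorem 1.** *For every network and every system on it,*

$$I(w_R;z_P)\le I(X\to Y\parallel C).$$

*For each $v\notin R$, there is a binary linear system with $I(X\to Y\parallel C)=0$ and $I(w_v;z_P)\ge1$ bit.*

Thus no node can be added to $R$, even at the price of a constant factor. The identity (1) is much more rigid than this inequality.

**Corollary 1.** *Let $C=\emptyset$. Let $Q$ be the set of nodes with a directed path to $X$ in $G$ that avoids $Y$. Let $Q'$ be the set of nodes with a directed path to $Y$ made of hidden edges. There is a set $A$ such that $I(X\to Y)=I(w_A;z_Y)$ for all systems if and only if $Q\cap Q'=\emptyset$.*

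We always have $X\subseteq Q$, $\partial Q\subseteq Y$, $Y\subseteq Q'$ and $\partial Q'\subseteq X$. So disjoint $Q$ and $Q'$ form a loop of two blocks, which is the setting of (1).

### B. Two Directed Informations

**Definition 2 (The test).** A *step* is either an edge of $G$ with tail outside $U$, or a return edge. Define three sets.

- $S$ is the set of nodes from which $E$ can be reached by steps.
- $N=\operatorname{an}\big((U\setminus P)\cup C\big)$.
- $D$ is the set of nodes of $S$ joined, by a hidden path inside $S$, to a node of $E\setminus X$ or to the head of a hidden edge whose tail is in $U$.

The network *passes the test* if

$$\text{(T1)}\ \ S\cap P\subseteq U,\qquad \text{(T2)}\ \ S\cap N=\emptyset,\qquad \text{(T3)}\ \ D\cap P=\emptyset .$$

The test takes polynomial time. By construction, $\partial S\subseteq U$ and $S\cap U\subseteq P$. If $U\cap P=\emptyset$, the test reduces to one requirement: *no node with a $U$-avoiding directed path to $E$ in $G$ is exposed or belongs to $N$.*

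We say that the *path condition* holds if every node of $P$ has a directed path to $U$ in $G$. This is automatic if $G$ is strongly connected and $U\ne\emptyset$.

**Theorem 2 (Directed data processing in networks).**

*(a) If the network passes the test, then every system on it satisfies*

$$I(E\to U)\le I(X\to Y\parallel C). \tag{6}$$

*(b) If it fails the test and the path condition holds, then some binary linear system has*

$$I(X\to Y\parallel C)=0,\qquad I(E\to U)\ge1\text{ bit},$$

*and some time-varying linear Gaussian system has $I(X\to Y\parallel C)<\infty=I(E\to U)$.*

**Remark 1.** The diagrams behind the data-processing inequalities of [1] pass the test. For (2), add a common parent $h$ of $e$ and $x$. Then $S=\{e,h\}$ and $N=\{u\}$. For the causally conditioned variant, also add a node $q\in C$ feeding $y$ and $u$, and take $E=X=\{x\}$. Then $S=\{x,e,h\}$ and $N=\{u,q\}$.

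**Remark 2.** Eight further wires can be added to the loop $u\to e\to x\to y\to u$. Exactly three preserve (2), namely $x\to e$, $u\to x$ and $y\to x$. The wires $e\to u$ and $x\to u$ put $e$ in $N$. The wires $e\to y$ and $u\to y$ expose $e$. The wire $y\to e$ puts $y$ in $S$. So does the pair $x\to e$, $y\to x$, although each of these two is harmless alone.

**Remark 3.** In (3), the rule first adds $y_1\Rightarrow b_1$ and $y_2\Rightarrow b_2$. Only then does $x_1$ reach $y_2$, so that the hidden path $y_2,b_2,x_1,e$ exposes $e$. If $b_1\to x_2$ or $b_2\to x_1$ is deleted, $e$ is never exposed and the test is passed. The conservation law still fails, by Corollary 1.

Let $\gamma$ be the supremum of $I(E\to U)/I(X\to Y\parallel C)$ over all systems with finite denominator, with $0/0=0$. This is the best constant in (6).

**Corollary 2.** *Under the path condition, $\gamma\in\{0,1,\infty\}$, and $\gamma$ is computable in polynomial time.*

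Nodes of $P$ with no path to $U$ cannot influence $U$, so the path condition may look like a technicality. It is essential.

**Theorem 3 (Bounded amplification).** *For all integers $n\ge\ell\ge1$, there is an acyclic network, with $C=\emptyset$, for which $\gamma=n/\ell$.*

## IV. Proofs

We begin with two conventions.

*Serial time.* Within each sample, list the emissions one at a time: first those of $Y$, then those of $C$, then those of $U\setminus P$, then the rest. Let $z(t)$ be the $t$-th emission, and write $t\in A$ if a node of $A$ makes it. From now on, $z_A^t$ lists the emissions of $A$ among the first $t$, and a superscript "$-$" stands for $t-1$. By (4),

$$z_A^t\ \text{ is a function of }\ (w_A,\,z_{\partial A}^{t-1}). \tag{7}$$

Put $\tau_t=I(z(t);z_X^-\mid z_P^-)$. The chain rule gives

$$I(X\to Y\parallel C)=\sum_{t\in Y}\tau_t,\qquad I(E\to U)=\sum_{t\in U}I(z(t);z_E^-\mid z_U^-), \tag{8}$$

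the second identity provided that $E\cap P=\emptyset$. We also write

$$\phi(B)=\sum_{t\in P\setminus B}I(z(t);w_B\mid z_P^-).$$

*Linear systems.* In the counterexamples only one node emits per sample, so both identities in (8) hold without restriction. Each emission is a linear form in independent *keys*, which are components of the $w_v$. The keys are fair bits over $\mathbb F_2$, or standard Gaussians over $\mathbb R$. A node *knows*, and may emit, any form spanned by its own keys and its parents' past emissions.

Call such a system *free* if each emission of $Y$ lies either in the span of the earlier emissions of $P$, or outside the span of the earlier emissions of $X\cup P$. In the first case $\tau_t=0$. In the second, $\tau_t=0$ over $\mathbb F_2$ and $\tau_t<\infty$ over $\mathbb R$.

Lemma 3 shows how to *carry* a form $m$ along any directed path of $G^*$ while keeping the system free. The last node of the path ends up knowing $m+\lambda$, where $\lambda$ lies in the span $\Lambda$ of the emissions made by $P$ during carrying. No nonzero element of $\Lambda$ is a combination of keys introduced outside the carrying procedures.

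### Proof of Theorem 1

Order the strong components $V_1,V_2,\dots$ of $G^*$ as in Lemma 2, with $B_j=\operatorname{an}(C)$. Then $R=\bigcup_{i>j}V_i^\circ$, and

$$I(w_R;z_P)\overset{(a)}{\le}\sum_{i>j}I(w_{V_i^\circ};z_P\mid w_{B_{i-1}})\overset{(b)}{\le}\sum_{t\in P\setminus B_j}\tau_t\le I(X\to Y\parallel C).$$

Here $(a)$ uses the chain rule and the independence of the $w_v$, and $(b)$ is Lemma 2.

For the second claim, let $m$ be a key of $v\notin R$. If $v\in\operatorname{an}(C)$, carry $m$ to a node of $C$ and let that node emit the result.

Otherwise $v$ is exposed, through a hidden path $v_0,\dots,v_n=v$. For $1\le i\le n$, the tail of the $i$-th edge emits a new key $\kappa_i$, which both ends of that edge then know. Put $\kappa_{n+1}=m$. For $1\le i\le n$, carry $\kappa_{i+1}-\kappa_i$ from $v_i$ to $v_0$. Adding these to $\kappa_1$, the node $v_0$ obtains $m+\lambda$ with $\lambda\in\Lambda$, and emits it.

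Set $\kappa_1=\dots=\kappa_{n+1}=1$ and all other keys to $0$. Then this last emission equals $1$, while all earlier emissions of $X\cup P$ vanish. So the system is free.

In both cases the emissions of $P$ determine $m$. ∎

### Proof of Corollary 1

Suppose $v\in Q\cap Q'$. Then $v$ is exposed, so Theorem 1 forces $v\notin A$. Let $w_v$ be a fair bit, and let all other exogenous signals be constant. Relay the bit first along a $Y$-avoiding path until a node of $X$ emits it, and then to $Y$. This gives $I(X\to Y)=1$ and $I(w_A;z_Y)=0$.

Suppose instead that $Q\cap Q'=\emptyset$. By (7), $z_X^-$ is a function of $(w_Q,z_Y^-)$, so $I(X\to Y)\le I(w_Q;z_Y)$. Theorem 1 gives the reverse inequality once we show that every exposed node is in $Q'$.

Consider a path $v_0,\dots,v_n$ as in Definition 1, and assume $v_{i-1}\in Q'$. If the next edge is $v_i\to v_{i-1}$, then $v_i\in Q'$. If it is $v_{i-1}\to v_i$, follow a directed path of $G^*$ from $v_i$ until it first meets $Y$. This segment uses only edges of $G$. It avoids $X$, since otherwise $v_{i-1}\in Q$. Hence again $v_i\in Q'$. ∎

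### Proof of Theorem 2(a)

By (T1), $E\cap P=\emptyset$ and $S\cap U=S\cap P$. The set $S\cup N$ is ancestral, because an edge of $G^*$ into $S$ either is a step or has its tail in $U\setminus P\subseteq N$. We apply Lemma 1 twice.

First let $o^t=(w_N,z_P^t)$. Since $\partial N\subseteq P$ and $U\subseteq N\cup P$, this determines $z_U^t$. By (T2), Lemma 1 applies with $(A,K,L,M)=(S,U,P,N)$ and gives

$$
\begin{aligned}
\sum_{t\in U\cap S}I(z(t);o^-\mid z_U^-)+\sum_{t\in U\setminus S}I(z(t);w_S\mid z_U^-)
&\le\sum_{t\in P\setminus S}I(z(t);w_S\mid o^-)\\
&\overset{(a)}{\le}\phi(S\cup N)\overset{(b)}{\le}\sum_{t\in P\setminus(S\cup N)}\tau_t .
\end{aligned}\tag{9}
$$

In $(a)$, the terms with $t\in N$ vanish by (7), and the others are bounded by the chain rule. Step $(b)$ is Lemma 2.

Next put

$$A=S\setminus D,\qquad Z=(S\cup U)\cap(X\cup P),\qquad \tilde o^{\,t}=(w_D,z^t_{Z\cup U}).$$

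By the definition of $D$, no hidden edge joins $A$ to $D$, and none goes from $U$ to $A$. Together with $\partial S\subseteq U$, this gives $\partial A\subseteq Z$ and $\partial D\subseteq Z\cup U$. Also $E\subseteq D\cup Z$. Hence $\tilde o^{\,t}$ determines $z_E^t$, $z_U^t$ and $z_Z^t$. It is itself a function of $(w_S,z_U^t)$.

By (T3), $U\cap S\subseteq Z\cap A$. So Lemma 1 applies with $(A,K,L,M)=(A,Z,Z\cup U,D)$. On its right side the terms with $t\in D$ vanish by (7), which leaves

$$\sum_{t\in U\cap S}I(z(t);\tilde o^-\mid z_Z^-)\le\sum_{t\in U\setminus S}I(z(t);w_A\mid\tilde o^-). \tag{10}$$

To combine (9) and (10), we claim that

$$I(z(t);\tilde o^-\mid z_U^-)\le I(z(t);o^-\mid z_U^-)+\tau_t+I(z(t);\tilde o^-\mid z_Z^-). \tag{11}$$

Let $\hat z$ be a finite-valued function of $z(t)$, and write $h(\cdot)=H(\hat z\mid\cdot)$. Then

$$h(z_U^-)-h(\tilde o^-)=[h(z_U^-)-h(o^-)]+[h(o^-)-h(z_Z^-)]+[h(z_Z^-)-h(\tilde o^-)].$$

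Since $o^-$ contains $z_P^-$ and $Z\subseteq X\cup P$, the middle bracket is at most $h(z_P^-)-h(z_{X\cup P}^-)\le\tau_t$. The outer brackets are at most the corresponding terms of (11). Taking the supremum over $\hat z$, as in (5), proves the claim.

Finally,

$$
\begin{aligned}
I(E\to U)&\overset{(a)}{\le}\sum_{t\in U}I(z(t);\tilde o^-\mid z_U^-)\\
&\overset{(b)}{\le}\sum_{t\in U\cap S}\big[\tau_t+I(z(t);o^-\mid z_U^-)\big]+\sum_{t\in U\setminus S}\big[I(z(t);\tilde o^-\mid z_U^-)+I(z(t);w_A\mid\tilde o^-)\big]\\
&\overset{(c)}{=}\sum_{t\in U\cap S}\big[\tau_t+I(z(t);o^-\mid z_U^-)\big]+\sum_{t\in U\setminus S}I(z(t);w_S\mid z_U^-)\\
&\overset{(d)}{\le}\sum_{t\in P\setminus N}\tau_t\le I(X\to Y\parallel C).
\end{aligned}
$$

Step $(a)$ holds because $\tilde o^-$ determines $z_E^-$. Step $(b)$ uses (11) for $t\in U\cap S$, and then (10). Step $(c)$ holds because $(\tilde o^-,w_A)$ and $(w_S,z_U^-)$ determine each other. Step $(d)$ is (9), and the last inequality uses $C\subseteq N$. ∎

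### Proof of Theorem 2(b)

We construct a free system, a time $\sigma$ and a form $g$ such that:

1. $g$ is in the span of $(z_E^\sigma,z_U^\sigma)$, but not in the span of $z_U^\sigma$;
2. at the end, $g$ is in the span of the emissions of $P\cup U$.

This is enough. By the path condition, we may then relay each emission of $P$ along a path of $G$ until a node of $U$ emits it. Relaying only repeats earlier emissions of $P$, so the system stays free. Now $z_U$ determines $g$, and

$$I(E\to U)\ge I(z_E^\sigma;z_U\mid z_U^\sigma)\ge I(g;g\mid z_U^\sigma).$$

The last quantity is one bit over $\mathbb F_2$ and is infinite over $\mathbb R$.

*Case 1: (T1) or (T2) fails.* Call the nodes of $(P\setminus U)\cup N$ *bad*. Take a shortest sequence of steps $v=s_0,\dots,s_n$ from a bad node to $E$. The nodes $s_1,\dots,s_n$ are not bad. Consequently, their strong components avoid $N$, and all steps after the first are edges of $G^*$. Also $s_n\notin P$ if $n\ge1$.

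Moreover $v\notin U$. Otherwise we would have $v\in N$ and $n\ge1$, and the first step would be a return edge. This would put $s_1$ in $N$.

Let $m$ be a key of $v$. If $v\in P$, it first emits $m$, which keeps the system free. Then carry $m$ to $s_n$, and let $s_n$ emit $g=m+\lambda$ at time $\sigma$. (If $v\in P$ and the first step is an edge of $G$, then $s_1$ already knows $m$ and the carrying starts there. If $v\in P$ and $n=0$, the first emission is already $g$.)

By Lemma 3(iii), every node of $U$ that has emitted so far is outside $N$, and hence is in $P$. So $z_U^\sigma$ lies in $\Lambda$. Since $m\notin\Lambda$, property 1 holds.

If $v\in P$, property 2 holds already. Otherwise $v\in N$. In that case carry $m$ from $v$ to a node of $(U\setminus P)\cup C$, and let it emit the result. That node is not in $Y$, so the system stays free, and property 2 follows.

*Case 2: (T1) and (T2) hold, but (T3) fails.* Now $E\cap P=\emptyset$, and each node of $S$ has a directed path to $E$ in $G^*$ that stays in $S$. The strong components of its nodes avoid $N$.

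Take a hidden path $v_0,\dots,v_n$ in $S$ with $v_0\in P$, as in the definition of $D$. There is a node $a\in(E\cup U)\setminus(X\cup P)$ that is either $v_n$ or a parent of $v_n$. Let $a$ emit a key $\kappa_{n+1}$. For $1\le i\le n$, let the tail of the $i$-th edge emit a key $\kappa_i$. These tails lie in $S\setminus P$, so they are not in $U$. Let $\kappa_0$ be a new key of $v_0$.

For each $i=0,\dots,n$, carry $\kappa_i-\kappa_{i+1}$ from $v_i$ to a node of $E$, along a path in $S$, and let that node emit the result. Let $\sigma$ be the time at which this ends. The sum of these emissions and $\kappa_{n+1}$ is a form $g=\kappa_0+\lambda$ with $\lambda\in\Lambda$. As in Case 1, $z_U^\sigma$ lies in the span of $\Lambda$ and $\kappa_{n+1}$. This span does not contain $g$, so property 1 holds.

Finally, let $v_0$ emit $\kappa_0$, which gives property 2. Set $\kappa_0=\dots=\kappa_{n+1}=1$ and all other keys to $0$. Then this emission is $1$, and all earlier emissions of $X\cup P$ vanish. So the system is free. ∎

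### Proof of Corollary 2

If the test fails, then $\gamma=\infty$. Suppose it is passed, so that $\gamma\le1$. Let $F$ be the set of nodes with a $U$-avoiding directed path to $E$ in $G$. By (7), $I(E\to U)\le I(w_F;z_U)$.

If no node of $F$ has a directed path to $U$ in $G$, this bound is zero, and $\gamma=0$. Otherwise, relay one fair bit from such a node first to $E$, avoiding $U$, and then to $U$. This gives $I(E\to U)=1$ and $I(X\to Y\parallel C)\le1$, so $\gamma=1$. ∎

### Proof of Theorem 3

Take indices modulo $n$, and put $J(i)=\{i+1,\dots,i+n-\ell\}$. The nodes are $u$ and $a_i,b_i,x_i,d_i,y_i$ for $1\le i\le n$. The edges are

$$a_i\to d_i\leftarrow b_i\to x_i\to u,\qquad a_i\to y_i\to u,\qquad x_j\to y_i\quad(j\in J(i)).$$

Let $E=\{a_i\}_i$, $U=\{u\}$, $X=\{a_i,x_i\}_i$ and $Y=\{d_i,y_i\}_i$. The nodes $d_i$ violate the path condition.

*Lower bound.* Fix distinct elements $\alpha_1,\dots,\alpha_n$ of a finite field $\mathbb F_q$. Let $p_i$ be the monic polynomial of degree $\ell-1$ with roots $\alpha_{i-\ell+1},\dots,\alpha_{i-1}$. With independent uniform symbols $m_i,\kappa_i$, the nodes emit in the following order:

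1. $a_i$ emits $m_i$, and $b_i$ emits $\kappa_i$;
2. $d_i$ emits $\kappa_i-m_i$;
3. $x_i$ emits $\kappa_i$;
4. $y_i$ emits $p_i(\alpha_i)m_i+\sum_{j\in J(i)}p_i(\alpha_j)\kappa_j$;
5. $u$ emits $(m_1,\dots,m_n)$, which it can compute because $p_i(\alpha_i)\ne0$.

The emissions in stage 2 are independent of the earlier emissions of $X$. Given them, the emission of $y_i$ is equivalent to $\sum_{j=1}^n p_i(\alpha_j)m_j$. All of these are functions of the $\ell$ sums $\sum_j\alpha_j^{\,s}m_j$, $0\le s<\ell$. Therefore $I(X\to Y)\le\ell\log q$, while $I(E\to U)=n\log q$. Thus $\gamma\ge n/\ell$.

*Upper bound.* Consider any system. Put $\eta_j=(w_{b_j},w_{x_j})$ and $\eta=(\eta_j)_j$. Since $z_{y_i}$ is a function of $(w_{a_i},w_{y_i},\eta_{J(i)})$,

$$\rho_i:=I(w_{a_i};z_{y_i}\mid\eta)=I(w_{a_i};z_{y_i},\eta_{J(i)}).$$

Given $\eta$, the pairs $(w_{a_i},z_{y_i})$ are independent. Hence

$$I(E\to U)\le I(w_E;z_u)\le I(w_E;z_{y_1},\dots,z_{y_n}\mid\eta)=\sum_{i=1}^n\rho_i. \tag{12}$$

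Apart from self-loops, the only return edges are $d_i\Rightarrow b_i$. So the strong components of $G^*$ are the sets $\{b_i,d_i\}$ and singletons, and no $a_i$ is exposed. Call the list $\{a_i\},\{b_i,d_i\},\{x_i\}$ *group $i$*. The groups in any order, followed by the $y_i$ and $u$, form an order allowed in Lemma 2.

Fix a window $W=\{s+1,\dots,s+\ell\}$. Place the groups outside $W$ first, and then the groups $s+\ell,\dots,s+1$. For $i\in W$, all groups in $J(i)$ now precede group $i$. If $B$ is the set of nodes preceding $a_i$, then

$$I(w_{a_i};z_Y\mid w_B)=I(w_{a_i};z_Y,w_B)\ge\rho_i .$$

Lemma 2 with $j=0$ therefore gives $\sum_{i\in W}\rho_i\le I(X\to Y)$. Summing over the $n$ windows and using (12), we obtain $\ell\,I(E\to U)\le n\,I(X\to Y)$. ∎

## V. Potential Applications

Data-rate bounds in networked control typically bound the rate below by the directed information across the digital link. They then use (2) to pass to a directed information between plant signals [4], [5]. For architectures with inner loops, several links or shared dither, Theorem 2 shows when the second step is justified by the wiring alone.

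Data processing is also used to discard indirect links in network inference [7]. Under the path condition, Theorem 2(b) shows that an inequality rejected by the test cannot be rescued by a correction factor, or by restricting attention to time-varying linear Gaussian models.

## VI. Conclusions

The conservation law of [1] is specific to a loop of two blocks, but the inequalities drawn from it hold on many other networks. A single graph closure determines the full range of Massey's bound. Under the path condition, it also determines the full range of directed data processing, and every false inequality fails with a zero right side.

Without the path condition, every rational constant greater than one occurs, and we have not characterized the best constant in that case. We have also not treated causal conditioning on the left side of (6), or systems restricted to be time invariant.

## VII. Appendix

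**Lemma 1.** *Let $A,K,L,M\subseteq V$ satisfy $\partial A\subseteq K$, $K\cap A=L\cap A$ and $M\cap A=\emptyset$. Suppose that $o^t=(w_M,z_L^t)$ determines $z_K^t$ for every $t$. Then*

$$\sum_{t\in K\cap A}I(z(t);o^-\mid z_K^-)+\sum_{t\in K\setminus A}I(z(t);w_A\mid z_K^-)\le\sum_{t\in L\setminus A}I(z(t);w_A\mid o^-).$$

*Proof.* Let $\Delta_t=I(w_A;o^t\mid z_K^t)$, so that $\Delta_0=0$. If $t\in K\cap A$, then $z(t)$ is a function of $(w_A,z_K^-)$, and

$$\Delta_{t-1}=I(w_A,z(t);o^-\mid z_K^-)=I(z(t);o^-\mid z_K^-)+\Delta_t.$$

If $t\in A\setminus K$, then $\Delta_t=\Delta_{t-1}$. If $t\notin A$, expanding $I(w_A;o^t\mid z_K^-)$ in two ways gives

$$\mathbf 1_{\{t\in K\}}\,I(z(t);w_A\mid z_K^-)+\Delta_t=\Delta_{t-1}+\mathbf 1_{\{t\in L\}}\,I(z(t);w_A\mid o^-).$$

By induction, the left side of the lemma summed up to time $t$, plus $\Delta_t\ge 0$, equals the right side summed up to time $t$. ∎

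**Lemma 2.** *List the strong components $V_1,V_2,\dots$ of $G^*$ so that no edge goes from a later component to an earlier one. Let $B_j=V_1\cup\dots\cup V_j$, and let $V_j^\circ$ be the set of unexposed nodes of $V_j$. Then, for every $j\ge0$,*

$$\phi(B_j)+\sum_{i>j}I(w_{V_i^\circ};z_P\mid w_{B_{i-1}})\le\sum_{t\in P\setminus B_j}\tau_t .$$

Every ancestral set equals some $B_j$ for a suitable order.

*Proof.* Fix $j\ge1$. Put $B=B_{j-1}$, $B'=B_j$ and $A=V_j\setminus V_j^\circ$. Note that $P\cap V_j=P\cap A$.

We first show that no hidden edge joins $A$ to $B'\setminus A$. Let $v\in A$, with return edge $y\Rightarrow v$, and let a hidden edge join $v$ to $v'\in B'$. If the edge is $v'\to v$, then $v'$ reaches $y$ in $G^*$. If it is $v\to v'$, the ordering forces $v'\in V_j$, and again $v'$ reaches $y$. In either case the rule adds $y\Rightarrow v'$, so $v'\in A$.

Put $Z=P\cup(X\cap B')$ and $\theta=w_{B'\setminus A}$. Since $\partial B'\subseteq P$, both $\partial A$ and $\partial(B'\setminus A)$ lie in $Z$. Apply Lemma 1 with $K=L=Z$ and $M=B'\setminus A$. On its right side the terms with $t\in B'\setminus A$ vanish by (7), so

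$$\sum_{t\in P\cap A}I(z(t);\theta\mid z_Z^-)\le\sum_{t\in P\setminus B'}I(z(t);w_A\mid\theta,z_Z^-). \tag{13}$$

It follows that

$$
\begin{aligned}
\phi(B)+I(w_{V_j^\circ};z_P\mid w_B)&\overset{(a)}{=}\sum_{t\in P\setminus B}I(z(t);\theta\mid z_P^-)\\
&\overset{(b)}{\le}\sum_{t\in P\cap A}\big[\tau_t+I(z(t);\theta\mid z_Z^-)\big]+\sum_{t\in P\setminus B'}I(z(t);\theta,z_Z^-\mid z_P^-)\\
&\overset{(c)}{\le}\sum_{t\in P\cap A}\tau_t+\sum_{t\in P\setminus B'}I(z(t);\theta,w_A,z_Z^-\mid z_P^-)\\
&\overset{(d)}{=}\sum_{t\in P\cap V_j}\tau_t+\phi(B').
\end{aligned}
$$

Step $(a)$ is the chain rule, since emissions with $t\in P\cap B$ are functions of $(w_B,z_P^-)$. Step $(b)$ uses $P\subseteq Z\subseteq X\cup P$, and $(c)$ uses (13). Step $(d)$ holds because $z_Z^-$ is a function of $(w_{B'},z_P^-)$. Downward induction from $\phi(V)=0$ completes the proof. ∎

**Lemma 3 (Carrying).** *Suppose that $G^*$ has a directed path from $a$ to $b$, and that $a$ knows a form $m$. Over $\mathbb F_2$ or $\mathbb R$, there is a sequence of emissions, linear in $m$ and in new keys, with the following properties.*

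*(i) At the end, $b$ knows $m+\lambda$, where $\lambda$ is in the span of the emissions of $P$ in the sequence.*

*(ii) Each emission of $P$ in the sequence is masked: when $m=0$, some assignment of the new keys makes it equal to $1$ and makes all earlier emissions of $X\cup P$ in the sequence vanish.*

*(iii) Each emitting node is $a$ or lies in the strong component of a later node of the path.*

By (ii), a masked emission lies outside the span of all keys not belonging to its sequence together with all earlier emissions of $X\cup P$. This gives the properties of carrying and of $\Lambda$ stated in Section IV.

*Proof.* Sequences for consecutive edges can be concatenated. To check (ii) for one of them, set the keys of the others to zero. It therefore suffices to treat a single edge. For an edge of $G$, the tail is outside $P$ and simply emits $m$.

For return edges, we use induction on the order in which they were added. Self-loops need no emission. Let $a\Rightarrow b$ arise from the hidden path $a=v_0,\dots,v_n=b$, with $n\ge1$.

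The tail of the $i$-th edge, which is outside $X\cup P$, emits a new key $\kappa_i$. For $1\le i<n$, carry $\kappa_{i+1}-\kappa_i$ from $v_i$ to $a$, using only edges that were present before $a\Rightarrow b$. Since $a$ knows $\kappa_1$, it now knows $\kappa_n+\lambda'$, where $\lambda'$ is spanned by the emissions of $P$ so far in the sequence. It emits

$$\zeta=\kappa_n+\lambda'-m .$$

The node $b$ knows $\kappa_n=m+(\zeta-\lambda')$, which proves (i).

For an emission within one of the inner sequences, (ii) follows by induction after all keys outside that inner sequence are set to zero. For $\zeta$, set $\kappa_1=\dots=\kappa_n=1$ and all inner keys to zero. Every inner sequence then has input zero and emits only zeros, while $\zeta=1$.

Finally, the $v_i$ lie in the strong component of $b$, and so do their directed paths to $a$. This gives (iii) by induction. ∎
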